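# Efficient regularized regression with exactly minimax bias for elliptical designs of known shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karunamuni, Kong and Tu constructed a penalized regression estimator that, in fixed dimension, has the oracle properties, full efficiency and the maximum breakdown point. We strengthen the robustness conclusion from bounded bias to the smallest possible bias. Suppose that the covariates are centered and elliptical with a known shape matrix, and that the errors are symmetric and unimodal. We construct one estimator that attains the minimax asymptotic bias under gross-error contamination at every level $\varepsilon<1/2$, without knowing $\varepsilon$ or the error distribution. In the normal model this bias is $\sigma\tan\{\pi\varepsilon/(2-2\varepsilon)\}$ in every dimension. The result extends to $p\gg n$ if a known sparsity bound $s$ satisfies $s\log(ep/s)=o(n)$. On clean data the estimator retains the oracle properties and efficiency of a penalized pilot estimator. For fixed $p$, a safeguarded version also has the maximum finite-sample breakdown point. If the shape matrix is estimated, we lose a factor $\sqrt2$ times the distortion of that estimate, and an example shows that some loss can be unavoidable. No polynomial-time algorithm is claimed.

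**Keywords**

Regularized regression, variable selection, efficiency, minimax bias, breakdown point

## 1 Introduction

A regularized regression procedure should be efficient when the model holds and accurate when part of the sample is spurious. The second requirement is usually checked through the breakdown point. That criterion only guarantees a finite error, and estimators with the same breakdown point can have very different biases.

Consider the linear model

$$Y_i=\mathbf X_i^T\beta^*+e_i,\qquad i=1,\dots,n,\tag{1}$$

where the $(\mathbf X_i,e_i)$ are iid, $\mathbf X_i\in\mathbb R^p$, and $e_i$ is independent of $\mathbf X_i$. Let $H_{\beta^*}$ be the law of one observation. Its $\varepsilon$-contamination neighborhood consists of the laws $(1-\varepsilon)H_{\beta^*}+\varepsilon H'$ with $H'$ arbitrary. The maximum bias of an estimator is its largest asymptotic error over this neighborhood.

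Karunamuni, Kong and Tu [1] studied the estimator

$$\arg\min_\beta\Big\{\sum_{i=1}^n w_n(\mathbf X_i,Y_i)(Y_i-\mathbf X_i^T\beta)^2+n\sum_{j=1}^p p_{\lambda_{nj}}(|\beta_j|)\Big\},\tag{2}$$

with adaptive weights $w_n$ in the spirit of Gervini and Yohai [2]. For fixed $p$, they showed that it can match the adaptive LASSO [3] on clean data while keeping the maximum breakdown point. They observed that its influence function is unbounded, and they left global robustness for $p>n$ open. Smucler and Yohai [4], Kong et al. [5] and Insolia et al. [6] also combined oracle properties with a high breakdown point.

The smallest possible maximum bias has a longer history. Huber [7] showed that the median attains it for univariate location. Martin et al. [8] found the minimax regression estimators within two classes of M-estimators, and among all equivariant estimators when $p=1$. He and Simpson [9] gave general lower bounds based on pairs of indistinguishable models. The projection estimator of Maronna and Yohai [10] has a bias bound of approximately twice the lower bound.

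For sparse regression, Gao [11] used regression depth [12] to obtain the optimal rate $\{s\log(ep/s)/n\}^{1/2}+\varepsilon$. Li and Neykov [13] recently treated heavier tails and a stronger adversary, and Peng and Neykov [14] studied Gaussian mean estimation near the breakdown point. These rates are determined up to constants. As far as we know, whether the two-point lower bound for regression is attainable when $p\ge2$ has remained open, even for standard normal covariates and errors.

We show that it is attainable. Let $\mathbf X=\Sigma^{1/2}Z$, where $\Sigma$ is known and $Z$ is spherically symmetric with no atom at zero. Measure error in the norm $\|v\|_\Sigma=(v^T\Sigma v)^{1/2}$. For symmetric unimodal errors, the minimax bias is

$$B(\varepsilon)=\text{the }\frac{\varepsilon}{1-\varepsilon}\text{ quantile of }|e/Z_1|.\tag{3}$$

This is the value for a single covariate, so further covariates add no bias. One estimator attains (3) for all $\varepsilon<1/2$, also in sparse models with $s\log(ep/s)=o(n)$. Under the conditions of Theorem 2 of [1], it can be made to equal (2) with probability tending to one. The lower bound is classical; our contribution is its attainment.

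Section 2 constructs the estimator and discusses efficiency. Section 3 treats robustness, including unknown $\Sigma$ and nonelliptical designs, and Section 4 concludes. The theorems are stated in Appendix 1 and proved in Appendix 2.

## 2 Cone-constrained regularized regression

### 2.1 Proposed method

Let $\Theta_k$ be the set of vectors in $\mathbb R^p$ with at most $k$ nonzero coordinates. We assume that $\beta^*\in\Theta_s$ for a given $1\le s\le p$. Taking $s=p$ imposes no restriction. Fix a positive definite matrix $\Sigma$, an integer $L\ge2$ and $\delta\in(0,1)$, and put

$$d=s\log(ep/s),\qquad \tau=C_0\Big\{\frac{L^3d+\log(1/\delta)}{n}\Big\}^{1/2},\qquad \kappa=\begin{cases}1,&L>p,\\ \{L/(L-1)\}^{1/2},&L\le p.\end{cases}$$

Here $C_0$ is the absolute constant in Lemma 1. Our default tuning is

$$L=\min\{p+1,\ 1+\lceil(n/d)^{1/6}\rceil\},\qquad \delta=1/n.\tag{4}$$

If $d/n\to0$, this choice gives $\kappa\to1$, $L\tau\to0$ and $n\tau^2/s\to\infty$.

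The least squares scores at a trial value $t$ are the vectors $(Y_i-\mathbf X_i^Tt)\mathbf X_i$. We use only their directions. For an open cone $C\subset\mathbb R^p$, let

$$N_n(t,C)=\frac1n\#\{i:(Y_i-\mathbf X_i^Tt)\mathbf X_i\in C\},$$

and let $\nu(C)$ be the $N(0,\Sigma)$ probability of $C$.

We say that $\beta\in\Theta_s$ *tolerates* $t\in\Theta_{Ls}$ if $t=\beta$, or if there is a cone

$$C=\bigcap_{l=1}^L\{x:v_l^Tx>0\},\qquad v_1=\beta-t,\quad v_l\in\Theta_{Ls},\quad v_l^T\Sigma(\beta-t)>0,\tag{5}$$

for which

$$N_n(t,C)+\tau\le(1+2L\tau)\,\nu(C).\tag{6}$$

The vectors $v_l$ may be repeated. Each cone (5) is open and contains $\Sigma(\beta-t)$, so $\nu(C)>0$.

The motivation is as follows. If $\beta$ is the true value and $t$ is far from it, then every cone (5) receives more than its share of the clean scores. Added outliers cannot remove those scores, so (6) fails.

Define

$$r(\beta)=\sup\{\|t-\beta\|_\Sigma:\beta\text{ tolerates }t\},\qquad \mathcal D=\bigcap_{\beta\in\Theta_s}\{t\in\mathbb R^p:\|t-\beta\|_\Sigma\le\kappa\,r(\beta)\}.\tag{7}$$

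A ball of infinite radius is the whole space. The set $\mathcal D$ is closed and convex. The central fact, proved in Lemmas 3 and 4, is that **$\mathcal D$ is nonempty for every data set**.

Let $\check\beta_n$ be a pilot estimator, such as (2) or the adaptive LASSO. The proposed estimator is the projection

$$\hat\beta_n=\arg\min\{\|t-\check\beta_n\|_\Sigma:\operatorname{dist}_\Sigma(t,\mathcal D)\le\tau\}.\tag{8}$$

The radius $r(\beta)$ resembles the plausibility index in Birgé's estimators based on tests [15]. Counting scores in half-spaces is the idea of regression depth [12]. Half-spaces compare two candidates at a time, whereas the cones (5) compare $L$ candidates at once. This is what gives the exact constant.

### 2.2 Oracle and efficiency properties

On clean data with symmetric errors, $\beta^*\in\mathcal D$ with probability at least $1-\delta$. This holds for every covariate distribution, whether or not it is elliptical. The projection (8) therefore leaves an accurate pilot unchanged (Theorem 2).

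For fixed $p$, it follows that $\hat\beta_n$ inherits the selection consistency and asymptotic normality of the pilot. With the pilot (2), the conclusions of Theorem 2 of [1] hold for $\hat\beta_n$ under the same assumptions. In particular, $\hat\beta_n$ is fully efficient at normal errors. For normal designs with $d=o(n)$, it also inherits asymptotic equality with the oracle least squares estimator from any pilot that has this property.

As in [1, 2], efficiency comes from a robust correction that vanishes when the model holds. This step is elementary once $\mathcal D$ is available.

## 3 Robustness properties

### 3.1 Maximum bias

Suppose that $\mathbf X=\Sigma^{1/2}Z$ as in Section 1. Define

$$\Psi(b)=P(|e|<b|Z_1|),\qquad Q(a)=\sup\{b\ge0:\Psi(b)\le a\},\qquad B(\varepsilon)=Q\Big(\frac{\varepsilon}{1-\varepsilon}\Big).$$

The function $Q$ is finite and right-continuous on $[0,1)$, and infinite on $[1,\infty)$.

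Let at least $(1-\varepsilon)n$ observations form an iid sample from (1), and let the others be arbitrary. Theorem 1 shows that, with probability at least $1-\delta$,

$$\|\hat\beta_n-\beta^*\|_\Sigma\le\kappa\,Q\Big(\frac{\varepsilon+2L\tau}{1-\varepsilon}\Big)+\tau.\tag{9}$$

No moment or restricted eigenvalue condition is needed, and the pilot need not be robust. If $d=o(n)$, the tuning is (4) and $\Psi$ is fixed, the right side tends to $B(\varepsilon)$. For symmetric unimodal errors, no estimator has a smaller worst-case limit.

When $Z$ is standard normal and $e\sim N(0,\sigma^2)$, we have $\Psi(b)=(2/\pi)\arctan(b/\sigma)$. Hence the minimax bias is

$$B(\varepsilon)=\sigma\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}.\tag{10}$$

It is about $0.176\sigma$ at 10% contamination and $0.414\sigma$ at 20%. Corollary 1 gives the corresponding signal threshold for variable selection under contamination.

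### 3.2 Finite-sample breakdown point

Since $B(\varepsilon)<\infty$ for $\varepsilon<1/2$, the asymptotic breakdown point in the elliptical model is $1/2$. For fixed $p$, a finite-sample guarantee can be added.

Let $\tilde\beta_n$ minimize the $q$th smallest absolute residual, where $q=\lfloor(n+p+1)/2\rfloor$. Let $\hat\beta_n^\dagger$ be the Euclidean projection of $\hat\beta_n$ onto the ball of radius $n$ about $\tilde\beta_n$. For covariates in general position, $\hat\beta_n^\dagger$ stays bounded when any $\lfloor(n-p)/2\rfloor$ observations are replaced. This is the largest number that a regression equivariant estimator can withstand [16], and it is the benchmark used in [1]. The safeguard is asymptotically inactive under the conditions of Theorem 3.

### 3.3 Unknown shape and general designs

Suppose that $\Sigma$ is unknown. Take $L=2$ and allow only half-spaces in (5). Condition (6) becomes

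$$N_n\big(t,\{x:(\beta-t)^Tx>0\}\big)\le\tfrac12+\tau,\tag{11}$$

which does not involve $\Sigma$. For a positive definite scatter estimate $S$, define $\mathcal D^S$ by (7), using (11), the norm $\|\cdot\|_S$ and $\kappa=\sqrt2$. If $s=p$ and $S$ is an affine equivariant function of the covariates, this region is regression, scale and affine equivariant.

Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}S$. Theorem 4 gives the asymptotic bound $\sqrt{2\chi}\,B(\varepsilon)$ for every point of $\mathcal D^S$. For a scatter estimator whose worst-case limiting $\chi$ tends to one as $\varepsilon\to0$, this lowers the factor 2 of [10] to $\sqrt2$ at small contamination levels. The same theorem gives an elliptical model in which the factor 1 is impossible without knowledge of the shape.

Intercepts and binary covariates fall outside the elliptical model. Theorem 5 treats them at the level of functionals, when $\varepsilon$ and the covariate distribution are known and the error law is known up to scale. Under a nondegeneracy condition on the design, the two-point bound is again attained, for all seminorms simultaneously. In that setting, (10) remains the minimax bias of the slopes when an intercept is added to the normal model.

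## 4 Concluding remarks

For elliptical designs of known shape and symmetric unimodal errors, the oracle properties are compatible with the exact minimax bias at every contamination level below one half. The bias result holds throughout the range $s\log(ep/s)=o(n)$.

Three limitations remain. First, the region (7) involves a search over supports and cones, and we have no efficient algorithm for it. Second, the bias theorem allows outliers chosen after the clean data are seen, but it does not allow selective deletion of clean observations. Third, we have not determined the exact minimax bias for unknown $\Sigma$. Our counterexample is not normal, so (10) might still be attainable by an affine equivariant estimator in the normal model.

## Appendix 1: Conditions and theorems

We use the following conditions.

**R0.** $\beta^*\in\Theta_s$. The observations in a fixed index set of size $n_0\ge(1-\varepsilon)n$ are iid from (1). The others are arbitrary and may depend on these observations.

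**R1.** $\mathbf X=\Sigma^{1/2}Z$, where $Z$ is spherically symmetric and $P(Z=0)=0$. Except in Theorem 4, $\Sigma$ is the matrix used in Section 2.1.

**R2.** The error has a symmetric density that is nonincreasing on $[0,\infty)$.

**R3.** $s\log(ep/s)=o(n)$, the tuning is (4), and the law of $|e/Z_1|$ does not depend on $n$.

Write $\mathcal A=\{j:\beta_j^*\ne0\}$ for the active set.

**Theorem 1 (minimax bias).** Assume R1.

(i) Under R0, there is an event of probability at least $1-\delta$ on which (9) holds for every choice of outliers and every pilot.

(ii) Assume also R2 and R3, and fix $\varepsilon\in(0,1/2)$. Then

$$\sup P(\|\hat\beta_n-\beta^*\|_\Sigma>b)\to0\qquad\text{for every }b>B(\varepsilon),$$

where the supremum is over all $\beta^*$ and contaminations allowed by R0. Conversely, every sequence of estimators $T_n$ satisfies

$$\liminf_{n\to\infty}\,\sup P(\|T_n-\beta^*\|_\Sigma\ge b)\ge\tfrac12\qquad\text{for every }b<B(\varepsilon).$$

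This is so even if $T_n$ uses $\varepsilon$ and the laws of $\mathbf X$ and $e$.

(iii) For every $p$ there is a regression equivariant functional $T$, depending only on the shape of $\Sigma$, such that

$$\sup_{H'}\big\|T\big((1-\varepsilon)H_{\beta^*}+\varepsilon H'\big)-\beta^*\big\|_\Sigma\le B(\varepsilon)$$

for all $\beta^*\in\mathbb R^p$ and all $\varepsilon<1/2$. Under R2, the supremum of the left side over $\beta^*$ is at least $B(\varepsilon)$ for every functional.

**Corollary 1 (selection under contamination).** Assume R0–R3 with fixed $\varepsilon\in(0,1/2)$. Put $\omega_j=\{(\Sigma^{-1})_{jj}\}^{1/2}$, and restrict $\beta^*$ by $|\beta_j^*|\ge a\omega_j$ for $j\in\mathcal A$, where $a>0$ is fixed. If $a>2B(\varepsilon)$, then $\{j:|\hat\beta_{nj}|>a\omega_j/2\}=\mathcal A$ with probability tending to one uniformly. If $a<2B(\varepsilon)$, and either $\Sigma$ is diagonal or $s=p$, then no selector is uniformly consistent.

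**Theorem 2 (oracle properties and efficiency).** Assume R0 with $\varepsilon=0$, and let $e$ be symmetric about zero. For any covariate distribution,

$$P(\hat\beta_n=\check\beta_n)\ge1-\delta-P(\|\check\beta_n-\beta^*\|_\Sigma>\tau).$$

With the tuning (4) and fixed $\sigma^2=Ee^2<\infty$, this has the following consequences.

(i) Let $p$, $\Sigma$ and the model be fixed, with $\Gamma=E\mathbf X\mathbf X^T$ finite and positive definite. If the pilot satisfies

$$P(\{j:\check\beta_{nj}\ne0\}=\mathcal A)\to1,\qquad \sqrt n(\check\beta_n-\beta^*)_{\mathcal A}\xrightarrow{d}N(0,\sigma^2\Gamma_{\mathcal A\mathcal A}^{-1}),$$

then so does $\hat\beta_n$.

(ii) Let $\mathbf X\sim N(0,\Sigma)$ and $d=o(n)$. If the pilot equals the least squares estimator on $\mathcal A$ with probability tending to one, then so does $\hat\beta_n$.

**Theorem 3 (breakdown point).** Let $p<n$ be fixed.

(i) If every $p$ of the covariate vectors are linearly independent, then $\hat\beta_n^\dagger$ remains bounded under arbitrary replacement of at most $\lfloor(n-p)/2\rfloor$ observations.

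(ii) Suppose that the law of $(\mathbf X,e)$ and $\Sigma$ are fixed, and that $P(\mathbf X^Tv=0)=0$ for all $v\ne0$, as is true under R1. Then $P(\hat\beta_n^\dagger=\hat\beta_n)\to1$ in the setting of Theorem 2(i), and uniformly in that of Theorem 1(ii).

**Theorem 4 (unknown shape).**

(i) Assume R0 and R1. The set $\mathcal D^S$ is always nonempty. With probability at least $1-\delta$, for every positive definite $S$ and every $t\in\mathcal D^S$,

$$\|t-\beta^*\|_\Sigma\le\sqrt{2\chi}\;Q\Big(\frac{\varepsilon+4\tau}{1-\varepsilon}\Big).$$

(ii) Let $p=2$, and let $Z$ and $e$ have densities $\exp(-\|z\|)/(2\pi)$ and $\exp(-|y|)/2$. For every functional that does not depend on $\Sigma$, the maximum bias in the norm $\|\cdot\|_\Sigma$, taken over $\beta^*$, $\Sigma$ and the contamination, is at least

$$\Big\{\frac{16}{9\sqrt3}-o(1)\Big\}B(\varepsilon)\qquad\text{as }\varepsilon\to0.$$

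Here $16/(9\sqrt3)>1.026$.

**Theorem 5 (general known design).** Fix $\varepsilon\in(0,1/2)$ and a law of $\mathbf X$ such that $P(\mathbf X^Tv\ne0)>\varepsilon/(1-\varepsilon)$ for all $v\ne0$. Let $e=\sigma e_0$, where $e_0$ has a fixed distribution $F_0$ satisfying R2 and $\sigma>0$ is unknown. Put

$$\mathcal K=\Big\{v:P(|e_0|<|\mathbf X^Tv|)\le\frac{\varepsilon}{1-\varepsilon}\Big\}.$$

There is a functional $T$ such that $\{T(H)-\beta^*\}/\sigma\in\mathcal K$ for all $(\beta^*,\sigma)$ and all $H$ in the corresponding $\varepsilon$-neighborhood. For every seminorm $\|\cdot\|_*$, it minimizes the supremum of $\|T(H)-\beta^*\|_*/\sigma$. The minimax value is $\max_{v\in\mathcal K}\|v\|_*$.

## Appendix 2: Proofs

The letter $c$ denotes absolute constants unless otherwise specified. The finite-sample bounds hold deterministically on the measurable event of Lemma 1. Probabilities of success may therefore be read as inner probabilities.

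### Five lemmas

**Lemma 1.** There is an absolute constant $C_0$ with the following property. For $n_0\le n$ iid observations from any law $P$ on $\mathbb R^{p+1}$, with probability at least $1-\delta$,

$$\Big|\frac1n\#\{i\le n_0:(Y_i-\mathbf X_i^Tt)\mathbf X_i\in C\}-\frac{n_0}{n}P\{(Y-\mathbf X^Tt)\mathbf X\in C\}\Big|\le\tau$$

for all $t\in\Theta_{Ls}$ and all $C=\bigcap_{l\le L}\{x:v_l^Tx>0\}$ with $v_l\in\Theta_{Ls}$.

*Proof.* The event in question is the disjoint union of $\{y-x^Tt>0,\ x\in C\}$ and $\{y-x^Tt<0,\ -x\in C\}$. Each part is an intersection of $L+1$ open homogeneous half-spaces. Each half-space involves at most $y$ and $k=\min(Ls,p)$ coordinates of $x$.

By Sauer's lemma, such half-spaces cut out at most $(ep/k)^k\{em/(k+1)\}^{k+1}$ subsets of any $m\ge k+1$ points. If the intersections shatter $m$ points, then

$$m\log2\le(L+1)\Big\{k\log\frac{ep}{k}+(k+1)\log\frac{em}{k+1}\Big\}\le(L+1)\{Ld+2\sqrt{(k+1)m}\}.$$

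We used $s\le k\le Ls$ and $1+\log x\le2\sqrt x$. Thus the VC dimension is at most $cL^3d$.

For a class of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $c\sqrt{V/n_0}$. By the bounded differences inequality, the deviation exceeds its mean by more than $\{\log(1/\delta)/(2n_0)\}^{1/2}$ with probability at most $\delta$; see [17, Chapters 2–4]. Multiplying by $2n_0/n$ proves the lemma. ∎

Lemma 2 and the partition in Lemma 3 adapt the geometric argument behind Linhart's inequality between mean width and circumradius [18]; see also [19].

**Lemma 2.** Assume R1. Let $t\ne\beta^*$, and let $C$ be a cone (5) with $\beta=\beta^*$. Then

$$H_{\beta^*}\{(Y-\mathbf X^Tt)\mathbf X\in C\}\ge\nu(C)\{1+\Psi(\|t-\beta^*\|_\Sigma)\}.$$

*Proof.* Put $b=\|t-\beta^*\|_\Sigma$, $u=\Sigma^{1/2}(\beta^*-t)/b$ and $C'=\Sigma^{-1/2}C$. Then $u$ is a unit vector, and $C'$ is a convex cone with

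$$u\in C'\subset\{z:u^Tz>0\},\qquad P(Z\in C')=\nu(C).$$

Split the event according to the sign of the residual, and replace $Z$ by $-Z$ in the negative part. Its probability becomes

$$P(Z\in C',\ e>-bu^TZ)+P(Z\in C',\ e<bu^TZ)=\nu(C)+P(Z\in C',\ |e|<bu^TZ).\tag{12}$$

If $p=1$, then $C'$ is a half-line and the last term equals $\nu(C)\Psi(b)$.

For $p\ge2$, condition on $u^TZ>0$ and write $Z=R(u\cos\theta+W\sin\theta)$. Here $R>0$, $\theta\in[0,\pi/2)$, and $W$ is a unit vector orthogonal to $u$. The variables $R,\theta,W,e$ are independent. Hence the two events in the last term of (12) are independent given $\theta$, with conditional probabilities

$$g_1(\theta)=P(u+W\tan\theta\in C'),\qquad g_2(\theta)=P(|e|<bR\cos\theta).$$

The function $g_1$ is nonincreasing because $C'$ is convex and contains $u$. The function $g_2$ is also nonincreasing. Their means are $2\nu(C)$ and $\Psi(b)$. By Chebyshev's association inequality, the last term of (12) is

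$$\tfrac12E(g_1g_2)\ge\tfrac12Eg_1\,Eg_2=\nu(C)\Psi(b).\qquad∎$$

We shall use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [20] in the following form. Let $\beta_1,\dots,\beta_m\in\mathbb R^p$, and let $E_1,\dots,E_m$ be closed sets. Suppose that every convex combination $\sum_j\lambda_j\beta_j$ lies in some $E_j$ with $\lambda_j>0$. Then $\bigcap_jE_j\ne\emptyset$. This is the usual statement applied to the inverse images of the $E_j$ in the simplex.

**Lemma 3.** For every data set, any $L$ of the balls $\{t:\|t-\beta\|_\Sigma\le r(\beta)\}$, $\beta\in\Theta_s$, have a common point.

*Proof.* Let the centers be $\beta_1,\dots,\beta_L$. Take a convex combination $t=\sum_j\lambda_j\beta_j$, which lies in $\Theta_{Ls}$, and put $J=\{j:\lambda_j>0\}$. By the KKM lemma, it suffices to show that some $\beta_j$ with $j\in J$ tolerates $t$. We may assume that $t\ne\beta_j$ for all $j\in J$.

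Set $u_j=(\beta_j-t)/\|\beta_j-t\|_\Sigma$, and keep one index in $J$ for each distinct $u_j$. A linear combination of these vectors with positive coefficients is zero. Define

$$C_j=\{x:u_j^Tx>0,\ (u_j-u_k)^Tx>0\text{ for all }k\in J\setminus\{j\}\}.$$

All the normals are supported on the union of the supports of $\beta_1,\dots,\beta_L$. Also $(u_j-u_k)^T\Sigma u_j>0$, since $u_j$ and $u_k$ are distinct vectors of unit $\Sigma$-norm. Thus $C_j$ has the form (5) for the pair $(\beta_j,t)$.

The $C_j$ are disjoint. For $x$ outside finitely many hyperplanes, the numbers $u_j^Tx$ are distinct and nonzero. A positive combination of them vanishes, so the largest is positive. Therefore $\sum_j\nu(C_j)=1$, and

$$\sum_{j\in J}\{N_n(t,C_j)+\tau\}\le1+L\tau\le(1+2L\tau)\sum_{j\in J}\nu(C_j).$$

Hence (6) holds for some $j\in J$. ∎

The next lemma is a form of Jung's theorem. The case $L=2$ goes back to Grünbaum [21], and the case of equal radii to Henk [22]. Our proof uses the sampling argument of dimension-free Helly theorems [23]. Jung's theorem is used for mean estimation in [24].

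**Lemma 4.** Suppose that any $L$ members of a family of closed balls in a $p$-dimensional Euclidean space intersect. Then all the balls intersect after their radii are multiplied by $\kappa$. In particular, $\mathcal D\ne\emptyset$.

*Proof.* Discard the balls of infinite radius. By compactness, it suffices to treat a finite family, with centers $\beta_j$ and radii $r_j$. For $L>p$, the claim is Helly's theorem. If some $r_j=0$, then $\beta_j$ lies in every ball.

Otherwise, let $z$ minimize $\max_j\|z-\beta_j\|/r_j$, and let $\rho$ be the minimum. We may assume that $\rho>1$. For the indices attaining the maximum, put $u_j=(\beta_j-z)/(\rho r_j)$. By optimality of $z$, there are probability weights $\lambda_j$ on these indices with $\sum_j\lambda_ju_j=0$.

Choose any $L$ of these indices, allowing repetitions. Their balls have a common point $z+aw$, where $\|w\|=1$, and $a>0$ because $\rho>1$. For each chosen index,

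$$\langle w,u_j\rangle\ge\frac{a^2+(\rho^2-1)r_j^2}{2a\rho r_j}\ge\sqrt{1-\rho^{-2}}.$$

The average of the $L$ chosen vectors $u_j$ therefore has squared norm at least $1-\rho^{-2}$. If the indices are drawn independently with probabilities $\lambda_j$, the expected squared norm is $1/L$. Thus $\rho^2\le L/(L-1)$. ∎

The last lemma is the classical two-point construction [7–9].

**Lemma 5.** Assume R2, and let $\mathbf X$ have any law. If $P(|e|<|\mathbf X^Tv|)\le\varepsilon/(1-\varepsilon)$, then the $\varepsilon$-neighborhoods of $H_{\beta+v}$ and $H_{\beta-v}$ intersect.

*Proof.* Let $f$ and $F$ be the error density and distribution function. Symmetry and unimodality give

$$\int\max\{f(y-a),f(y+a)\}\,dy=2F(|a|).$$

So the maximum of the two joint densities has total mass $1+P(|e|<|\mathbf X^Tv|)\le1/(1-\varepsilon)$. Multiply it by $1-\varepsilon$ and add mass, if necessary, to obtain a probability law. This law dominates both $(1-\varepsilon)H_{\beta+v}$ and $(1-\varepsilon)H_{\beta-v}$. ∎

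### Proof of Theorem 1

(i) Work on the event of Lemma 1 for the clean observations. Suppose that $\beta^*$ tolerates $t\ne\beta^*$, with cone $C$. The outliers contribute a nonnegative amount to $N_n(t,C)$. Lemmas 1 and 2 and inequality (6) give

$$(1-\varepsilon)\nu(C)\{1+\Psi(\|t-\beta^*\|_\Sigma)\}\le N_n(t,C)+\tau\le(1+2L\tau)\nu(C).$$

Dividing by $\nu(C)>0$ yields $\Psi(\|t-\beta^*\|_\Sigma)\le(\varepsilon+2L\tau)/(1-\varepsilon)$. Hence

$$r(\beta^*)\le Q\Big(\frac{\varepsilon+2L\tau}{1-\varepsilon}\Big).\tag{13}$$

Every point of $\mathcal D$ is within $\kappa r(\beta^*)$ of $\beta^*$, and $\hat\beta_n$ is within $\tau$ of $\mathcal D$. This proves (9).

(ii) The upper bound follows from (9), because $\kappa\to1$, $L\tau\to0$, $\delta\to0$ and $Q$ is right-continuous.

Under R2, $\Psi$ is continuous and concave, starts at zero and tends to one. It is therefore strictly increasing wherever it is below one. For $0<b<B(\varepsilon)$, we can thus choose $\varepsilon'<\varepsilon$ with $\Psi(b)\le\varepsilon'/(1-\varepsilon')$.

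Let $v$ be a multiple of a coordinate vector with $\|v\|_\Sigma=b$. Then $\pm v\in\Theta_s$ and $P(|e|<|\mathbf X^Tv|)=\Psi(b)$. By Lemma 5, some $H$ belongs to the $\varepsilon'$-neighborhoods of both $H_v$ and $H_{-v}$. For an iid sample from $H$, at least one of the events $\|T_n-v\|_\Sigma\ge b$ and $\|T_n+v\|_\Sigma\ge b$ has probability at least $1/2$.

In either mixture representation, the number of outliers is binomial with parameters $n$ and $\varepsilon'$. It is at most $\varepsilon n$ with probability tending to one. Conditionally on any such set of outlier labels, R0 holds. The lower bound follows.

(iii) Take $s=p$, $L=p+1$ and $\tau=0$, and replace $N_n(t,C)$ by $H\{(Y-\mathbf X^Tt)\mathbf X\in C\}$. The proofs of Lemmas 3 and 4 apply unchanged, so the resulting set $\mathcal D(H)$ is nonempty. If $H\ge(1-\varepsilon)H_{\beta^*}$, the proof of (13) gives $r(\beta^*)\le B(\varepsilon)$. Hence $\mathcal D(H)$ is a compact convex subset of the ball of radius $B(\varepsilon)$ about $\beta^*$.

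Whenever $\mathcal D(H)$ is bounded, let $T(H)$ be the center of its smallest enclosing $\Sigma$-ball. This center lies in $\mathcal D(H)$ by convexity. Replacing $Y$ by $Y+\mathbf X^Ta$ translates $\mathcal D(H)$ by $a$, and rescaling $\Sigma$ leaves it unchanged. So $T$ has the stated properties. The lower bound follows from Lemma 5 with $\|v\|_\Sigma=B(\varepsilon)$. ∎

### Proof of Corollary 1

The Cauchy–Schwarz inequality gives $|\hat\beta_{nj}-\beta_j^*|\le\omega_j\|\hat\beta_n-\beta^*\|_\Sigma$. Selection is therefore correct whenever $\|\hat\beta_n-\beta^*\|_\Sigma<a/2$, and Theorem 1(ii) proves the first claim.

For the second, let $v$ be the first column of $\Sigma^{-1}$ divided by $\omega_1$. Then $\|v\|_\Sigma=1$ and $v_1=\omega_1$. Choose $\beta^-$ with first coordinate zero. Take its other coordinates to be zero if $\Sigma$ is diagonal, and sufficiently large otherwise. Then $\beta^-$ and $\beta^-+av$ are both admissible and have different supports. Since $a/2<B(\varepsilon)$, the argument for Theorem 1(ii) shows that any selector errs at one of them with probability at least $1/2-o(1)$. ∎

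### Proof of Theorem 2

Work on the event of Lemma 1. For $\beta\in\Theta_s\setminus\{\beta^*\}$, let $C=\{x:(\beta-\beta^*)^Tx>0\}$. This is a cone (5) for $t=\beta^*$, with $\nu(C)=1/2$. Symmetry of $e$ gives $P(e\mathbf X\in C)\le1/2$. Since $L\ge2$,

$$N_n(\beta^*,C)+\tau\le\tfrac12+2\tau\le(1+2L\tau)\nu(C).$$

Thus every $\beta\in\Theta_s$ tolerates $\beta^*$, and $\beta^*\in\mathcal D$. If also $\|\check\beta_n-\beta^*\|_\Sigma\le\tau$, then (8) returns $\check\beta_n$. This proves the inequality.

In case (i), $\|\check\beta_n-\beta^*\|_\Sigma=O_P(n^{-1/2})$. In case (ii), put $p_0=|\mathcal A|\le s=o(n)$. By the mean of the inverse Wishart distribution, the expected squared $\Sigma$-error of least squares on $\mathcal A$ is $\sigma^2p_0/(n-p_0-1)$. In both cases the pilot error is $o_P(\tau)$, because $n\tau^2/s\to\infty$. ∎

### Proof of Theorem 3

(i) Replace $m\le\lfloor(n-p)/2\rfloor$ observations. At least $n-m\ge q$ original observations remain. So the $q$th smallest absolute residual at zero, and hence at $\tilde\beta_n$, is at most the largest original $|Y_i|$. At least $q-m\ge p$ original observations then have residuals at $\tilde\beta_n$ bounded by this number. Their covariates span $\mathbb R^p$, so $\tilde\beta_n$ is bounded in terms of the original sample. Finally, $\|\hat\beta_n^\dagger-\tilde\beta_n\|\le n$.

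(ii) Put $\eta=(1/2-\varepsilon)/4$, and choose $M$ with $P(|e|>M)<\eta$. By compactness of the unit sphere, there is $a>0$ with $\sup_{\|v\|=1}P(|\mathbf X^Tv|\le a)<\eta$. Slabs form a VC class. Hence, with probability tending to one, at most $\eta n$ clean observations have $|e_i|>M$, and for every unit $v$ at most $\eta n$ have $|\mathbf X_i^Tv|\le a$.

On this event and for large $n$, at least $q$ absolute residuals at $\beta^*$ are at most $M$. The same is then true at $\tilde\beta_n$, and at least $q-\varepsilon n\ge4\eta n$ of those observations are clean. Let $v$ be the direction of $\tilde\beta_n-\beta^*$. One of these observations has both $|e_i|\le M$ and $|\mathbf X_i^Tv|>a$, which gives $\|\tilde\beta_n-\beta^*\|\le2M/a$.

In both settings $\hat\beta_n-\beta^*$ is bounded in probability, uniformly so in Theorem 1(ii). Therefore $\|\hat\beta_n-\tilde\beta_n\|\le n$ with probability tending to one. ∎

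### Proof of Theorem 4

(i) For $L=2$, the cones in the proof of Lemma 3 are two opposite half-spaces. Thus every point of a segment between two candidates is tolerated, in the sense of (11), by one of its endpoints. The $S$-balls therefore intersect in pairs, and Lemma 4 gives $\mathcal D^S\ne\emptyset$.

On the event of Lemma 1, (13) bounds the $\Sigma$-distance from $\beta^*$ to every point that it tolerates. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Sigma^{-1}S$. For $t\in\mathcal D^S$,

$$\sqrt{\lambda_-}\,\|t-\beta^*\|_\Sigma\le\|t-\beta^*\|_S\le\sqrt{2\lambda_+}\;Q\Big(\frac{\varepsilon+4\tau}{1-\varepsilon}\Big).$$

(ii) Here $E\|Z\|=2$ and $E|Z_1|=4/\pi$. Hence $\Psi(b)=4b/\pi+o(b)$ and $B(\varepsilon)=\pi\varepsilon/4+o(\varepsilon)$.

Let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$. Let $A_j$ be the symmetric matrix with eigenvalue $\exp(b/2)$ along $u_j$ and $\exp(-b/2)$ in the orthogonal direction. Consider the three models with $\beta_j=bu_j$ and $\Sigma_j=A_j^{-2}$. Their joint densities are

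$$f_{j,b}(x,y)=\frac1{4\pi}\exp(-\|A_jx\|-|y-bu_j^Tx|).$$

Let $\alpha_j$ be the angle between $x$ and $u_j$. At $b=0$ the three densities equal a common $f_0$, and their derivatives in $b$ are almost everywhere

$$f_0(x,y)\,\|x\|\{\operatorname{sgn}(y)\cos\alpha_j-\tfrac12\cos2\alpha_j\}.$$

For small $b$, the difference quotients are dominated by $c\|x\|\exp(\|x\|/2)f_0$, which is integrable. Dominated convergence and the symmetry $x\mapsto-x$ give

$$\int\max_jf_{j,b}=1+2b\,E\max_j(\cos\alpha_j-\tfrac12\cos2\alpha_j)+o(b),$$

where the direction of $x$ is uniform.

We have $\cos\alpha-\frac12\cos2\alpha=\frac34-(\cos\alpha-\frac12)^2$. If $\alpha_1\le\pi/3$, then $\cos\alpha_1\ge1/2$ and the other two cosines are at most $1/2$. The three cosines sum to zero, so $\cos\alpha_1+\cos\alpha_k\le1$ for $k\ne1$. Thus $\cos\alpha_1$ is the closest to $1/2$. By symmetry, the expectation above equals

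$$\frac3\pi\int_0^{\pi/3}(\cos\alpha-\tfrac12\cos2\alpha)\,d\alpha=\frac{9\sqrt3}{8\pi}.$$

Fix $0<a<4\pi/(9\sqrt3)$ and set $b=a\varepsilon$. For small $\varepsilon$ we have $(1-\varepsilon)\int\max_jf_{j,b}\le1$, so the three neighborhoods share a law $H$. Every point of the plane is at Euclidean distance at least $b$ from some $\beta_j$, and $\|v\|_{\Sigma_j}\ge\exp(-b/2)\|v\|$. The maximum bias is therefore at least $a\varepsilon\{1-o(1)\}$. Divide by $B(\varepsilon)$ and let $a\uparrow4\pi/(9\sqrt3)$. ∎

### Proof of Theorem 5

The set $\mathcal K$ is symmetric, and it is closed because $F_0$ is continuous. It is also bounded. Otherwise there would be $v_k\in\mathcal K$ with $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to v$. Fatou's lemma would then give $P(\mathbf X^Tv\ne0)\le\varepsilon/(1-\varepsilon)$.

Write $H_{\beta,\sigma}$ for the model law, and call $(\beta,\sigma)$ compatible with $H$ if $H\ge(1-\varepsilon)H_{\beta,\sigma}$. We show that the sets $\beta+\sigma\mathcal K$ of all compatible pairs intersect. We may then take $T(H)$ to be any point of the intersection. By compactness, it suffices to consider finitely many pairs $(\beta_j,\sigma_j)$.

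Let $t=\sum_j\lambda_j\beta_j$ be a convex combination, and discard the indices with $\lambda_j=0$. Put

$$z_j(x)=\frac{x^T(\beta_j-t)}{\sigma_j},\qquad \mu_j=\frac{\lambda_j\sigma_j}{\sum_k\lambda_k\sigma_k}.$$

Then $\sum_j\mu_jz_j(x)=0$ for every $x$. We claim that

$$\sum_j2\mu_jF_0(|z_j|)\le F_0(\max_jz_j)+F_0(-\min_jz_j).\tag{14}$$

A finitely supported law with mean zero is a mixture of the point mass at zero and of mean-zero two-point laws on its support. For the point mass, $2F_0(0)$ is at most the right side of (14). For atoms $a>0$ and $-b<0$,

$$\frac{2\{bF_0(a)+aF_0(b)\}}{a+b}\le F_0(a)+F_0(b),$$

because $(a-b)\{F_0(a)-F_0(b)\}\ge0$. Monotonicity of $F_0$ now gives (14).

Define disjoint sets $E_j\subset\mathbb R^{p+1}$ as follows. If $y>x^Tt$, assign $(x,y)$ to the first index maximizing $z_j(x)$. If $y<x^Tt$, assign it to the first index minimizing $z_j(x)$. Compatibility and (14) yield

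$$\frac1{1-\varepsilon}\ge\sum_jH_{\beta_j,\sigma_j}(E_j)=E\{F_0(\max_jz_j(\mathbf X))+F_0(-\min_jz_j(\mathbf X))\}\ge\sum_j\mu_j\{1+P(|e_0|<|z_j(\mathbf X)|)\}.$$

Hence $t\in\beta_j+\sigma_j\mathcal K$ for some $j$ with $\lambda_j>0$. The KKM lemma gives the required common point.

Conversely, let $v\in\mathcal K$. By Lemma 5, the neighborhoods of $H_{v,1}$ and $H_{-v,1}$ intersect. Every functional therefore has seminorm error at least $\|v\|_*$ at one of these two models. This proves minimaxity. ∎

Finally, we verify the statement about intercepts in Section 3.3. Let $\mathbf X=(1,W^T)^T$ with $W\sim N(0,\Sigma)$, and let $e_0$ be standard normal. The variable $|v_0+W^Tv|$ is stochastically at least as large as $|W^Tv|$. So the largest slope norm $\|v\|_\Sigma$ over $(v_0,v)\in\mathcal K$ occurs at $v_0=0$, where it equals $\tan\{\pi\varepsilon/(2-2\varepsilon)\}$.
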